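\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\uin}{u_{\sf in}}
\newcommand{\umid}{u_{\sf mid}}
\newcommand{\uout}{u_{\sf out}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Guess}{Guess}
\DeclareMathOperator{\poly}{poly}

\title{Agnostically Learning Constant-Size ReLU Networks\\ under Every Log-Concave Distribution}
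\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time approximation scheme for agnostically learning ReLU networks with a constant number of neurons. The network may have any depth, weights and biases, the inputs may come from any log-concave distribution on $\R^d$, and the labels need only have a bounded fourth moment. For each fixed $\mu>0$, the algorithm reaches square loss $(1+\mu)\opt+\eps$ in time $\poly(d,1/\eps)$. Independent additive label noise is not charged to $\opt$. To our knowledge, the literature contains no polynomial-time constant-factor approximation for general constant-size networks, even with one hidden layer and Gaussian inputs.

The algorithm grows a regression tree with oblique splits. The main step is to find a good split when the network gains its advantage on a region of very small probability. We do this by filtering the residuals and randomly contracting their cumulant tensors.
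\end{abstract}

\tableofcontents

\section{Introduction}

We consider regression against small ReLU networks when no such network is assumed to generate the labels. Let $\cF_k$ be the class of functions $f:\R^d\to\R$ that are affine on each open cell of some arrangement of $k$ hyperplanes. It contains every one-hidden-layer network
\[
f(x)=\sum_{i=1}^k\lambda_i\max(0,\ip{u_i,x}+b_i).
\]
A network of any depth with $s$ neurons lies in $\cF_{s2^s}$ (Lemma~\ref{lem:networks}). Given examples from a distribution over pairs $(x,y)\in\R^d\times\R$, we want a predictor whose square loss is close to
\[
\opt\triangleq\inf_{f\in\cF_k}\E[(y-f(x))^2].
\]

Chen, Dou, Goel, Klivans and Meka \cite{CDGKM23} showed that constant width suffices for polynomial-time learning, with no condition number or sign assumption. Their theorem concerns one bias-free hidden layer, standard Gaussian inputs, and labels that come from the network up to independent noise. These hypotheses make the Hermite moment tensors of the labels exactly low rank. That structure is lost once the inputs are not Gaussian or the model is misspecified.

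We show that constant size still suffices when the depth is arbitrary, the inputs are only log-concave, and the labels are adversarial.

\begin{theorem}\label{thm:main}
For every $k\in\mathbb{N}$ and $\mu\in(0,1)$ there are a constant $C$ and an algorithm with the following guarantee. Let $(x,y)$ be any random pair in $\R^d\times\R$ such that $x$ is log-concave and $\E y^4\le1$. Let $\zeta$ be independent of $(x,y)$, with $\E\zeta=0$ and $\E\zeta^4\le1$. Given $\eps\in(0,1/2)$ and independent copies of $(x,y+\zeta)$, the algorithm uses $(d/\eps)^C$ samples and time, and with probability at least $9/10$ outputs a function $\widehat f$ with
\[
\E[(y-\widehat f(x))^2]\le(1+\mu)\,\opt+\eps .
\]
\end{theorem}

The case $\zeta=0$ is agnostic learning. The case $y=f(x)$ is regression with noisy labels, where the error is at most $\eps$ even if the noise has constant variance. The algorithm knows neither the law of $x$ nor that of $\zeta$. The moment bounds only fix the scale, and there is no dependence on the weights or the Lipschitz constant of the network. Time is counted in real arithmetic operations, Gaussian draws and eigendecompositions.

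Hardness results, each under a complexity assumption, limit how far the theorem can be extended. One cannot take $\mu=0$, even for a single ReLU and Gaussian inputs \cite{DKR23}. For arbitrary input distributions, no constant factor is achievable for a single ReLU \cite{DKMR22}. Networks of polynomial size are hard to learn even from noiseless Gaussian examples \cite{CGKM22}. Our result also has two limitations of its own. The predictor $\widehat f$ is a regression tree rather than a member of $\cF_k$, and we give no explicit bound on $C$, because two steps use compactness.

\subsection{Technical overview}

\paragraph{Growing a tree.}
We partition $\R^d$ by repeated halfspace cuts and predict the mean label in each leaf. Leaves are convex, so the input distribution in each leaf is again log-concave. For a leaf $C$, let $m_C$ be its probability and $\sigma_C^2$ its label variance. We track the potential
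\[
\Phi=\sum_C m_C^{1-\rho}\sigma_C
\]
for a small constant $\rho>0$. While $\Phi\le1$, leaves of sufficiently small inverse polynomial mass contribute little error and can be abandoned. It therefore suffices to find a cut that decreases $\Phi$ in any leaf where a network noticeably beats the best constant.

Let $r$ be the standardized label in the leaf. A cut decreases $\Phi$ if it is suitably correlated with $r$. Since the square root is strictly concave, it also does so if it is suitably correlated with $r^2-1$. A cut of the second kind need not improve the prediction at all, but it concentrates the error into a smaller region. Both kinds arise from a unit vector $\theta$ for which $\E[r\ip{\theta,x}^j]$ or $\E[(r^2-1)\ip{\theta,x}^j]$ is bounded away from zero for some constant $j$. We call such a vector \emph{revealing}. It need not be related to the weights of any network.

\paragraph{First step: large polyhedra.}
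If a network beats the best constant, then $r$ has constant correlation with the normalized indicator of a polyhedron $P$ with few facets. When $P$ has constant mass, some tensor $\E[rA_j(x)]$ has a rank-one component of constant size. Here $A_j$ is the Appell tensor of the input distribution, which replaces the Hermite tensor. The Poincar\'e inequality for log-concave measures bounds the Frobenius norm of $\E[rA_j(x)]$. Two rounds of PCA then leave a subspace small enough to enumerate.

\paragraph{Small polyhedra are thin.}
The mass of $P$ may be as small as $\poly(\eps)$, and then $r$ may be uncorrelated with every low-degree polynomial. We turn to the distribution $\pi$ obtained by weighting inputs by $r^2$. A constant fraction of $\pi$, the \emph{inliers}, is spread over $P$. Either the second moment of $\pi$ yields a revealing direction, or the inliers lie very near a hyperplane $\ip{u,x}=t$. The vector $u$ is then revealing, but the rest of $\pi$ is adversarial and can hide it. PCA now reduces the dimension only to $n=\poly\log(d/\eps)$, so enumeration would take quasi-polynomial time.

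\paragraph{Filtering and random contractions.}
The inliers obey a Poincar\'e inequality, because conditioning on $P$ preserves log-concavity. We use this to discard outliers until every slice of every low-order cumulant tensor has Frobenius norm $\poly\log n$. A random contraction of such a tensor approximates any prescribed contraction with probability $\exp(-\poly\log n)$. A constant number of lucky contractions gives a subspace $V$ of dimension $\poly\log n$ such that the part of $\ip{u,x}$ not explained by $V$ has the moments of independent smooth noise. Such noise is incompatible with concentration near a hyperplane, unless it is very small. Hence $u$ is close to $V$, and $V$ can be enumerated in polynomial time.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{GrowTree}}\label{alg:main}
Start with the single active leaf $\R^d$\;
\While{there is an active leaf $C$}{
 Estimate $m_C$. If the estimate is below $m_0$, retire $C$ and continue\;
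 Estimate $\sigma_C^2$. If the estimate is below $\eps/4$, retire $C$ and continue\;
 Whiten the inputs in $C$ and standardize the label\;
 List directions using Propositions~\ref{prop:large} and \ref{prop:small}\;
 Search for a useful halfspace normal to a listed direction (Lemma~\ref{lem:useful})\;
 If one is found, split $C$ along it into two active leaves. Otherwise retire $C$\;
}
\Return{the tree, labeled by estimates of the leaf means}
\end{algorithm}

Algorithm~\ref{alg:main} summarizes the procedure. The threshold $m_0=\poly(\eps)$ is fixed in Section~\ref{sec:tree}. The labels enter only through averages of $y\phi(x)$ and $y^2\phi(x)$ for known functions $\phi$, which is why independent noise does no harm.

\subsection{Related work}

\paragraph{Well-specified networks.}
The running time of \cite{CDGKM23} was improved to $(d/\eps)^{O(k^2)}$ in \cite{CN24} and to $(dk/\eps)^{O(k)}$ in \cite{DK24}. Fully polynomial algorithms are now known for positive output weights \cite{DDWZ26,Zhe26}, and a constant number of negative weights can be allowed when labels are exact \cite{LY27}. Deep bias-free networks can be learned in time polynomial in $d$ and exponential in $1/\eps$ \cite{CKM21}. All of these results assume Gaussian inputs. We do not improve their exponents.

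\paragraph{Agnostic learning.}
For a single ReLU, constant-factor approximations and approximation schemes go back to \cite{DGKKS20}. Arbitrary biases are treated in \cite{GV24,PTAS27}. For positive bias-free networks and Gaussian inputs, Zheng \cite{Zhe26} obtains a factor $O(k^3\log^{9/2}(2k/\eps))$. That algorithm is polynomial in $k$ and does not charge any conditionally mean-zero noise to the benchmark, so its guarantee is incomparable to ours. General robust learners for real-valued Gaussian multi-index models take time exponential in $1/\eps$ \cite{DIKR25}.

The closest work for log-concave inputs is that of Diakonikolas, Kane and Ma \cite{DKM26}, who give approximate agnostic classifiers for functions of a constant number of halfspaces. For one halfspace they obtain error $\widetilde O(\opt)+\eps$ in polynomial time, and $O(\opt)+\eps$ in time quasi-polynomial in $1/\eps$.

\paragraph{Techniques.}
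Concave potentials for top-down tree growth are due to Kearns and Mansour \cite{KM99}. Localization is central to agnostic learning of halfspaces \cite{ABL17,Dan15,DKM26}. Bounds on Appell-type polynomials by repeated use of the Poincar\'e inequality appear in \cite{KS17,LL22}, and dimension reduction by flattening moment tensors appears in \cite{DKKTZ21,DK24}. Our filter is a simple version of the multifilter of \cite{DKS18,DKK20}. Random contractions are used in \cite{CDGKM23}, and waiting for a lucky Gaussian contraction is used in \cite{MSS16}. Finding a hyperplane that carries a minority of the points is a form of list-decodable regression. The algorithms of \cite{KKK19,RY20} for that problem need a sum-of-squares certificate of anti-concentration, which we do not.

\section{Technical Preliminaries}

\paragraph{Notation.}
A \emph{constant} may depend on $k$ and $\mu$ and on nothing else. The same holds for the constants in $O(\cdot)$. We write $\Pi_U$ for the orthogonal projection onto $U$, and $\nu_P$ for a measure $\nu$ conditioned on a set $P$.

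For a tensor $T$ of order $j$, we write $T(b_1,\dots,b_j)$ for its multilinear form, $T(v,\cdot)$ for its contraction with $v$ in the first mode, and $T|_U$ for its restriction to $U$. We put $T[\theta]=T(\theta,\dots,\theta)$ and $\norm{T}_{\sf inj}=\max_{\norm\theta\le1}|T[\theta]|$. If $T$ is symmetric and all vectors lie in the unit ball, polarization gives
\begin{equation}\label{eq:polar}
|T(b_1,\dots,b_j)|\le e^j\norm T_{\sf inj},\qquad |T[\theta]-T[\theta']|\le je^j\norm T_{\sf inj}\norm{\theta-\theta'}.
\end{equation}

\subsection{Log-concavity and anti-concentration}

Log-concavity is preserved by affine maps and by conditioning on convex sets of positive mass. We use the following published results.

\begin{fact}[\cite{LV07,KS16}]\label{fact:basic}
A real log-concave variable $X$ with $\E X^2\le1$ has $\Pr[|X|>t]\le e^{1-t}$. One with variance $\sigma^2>0$ has density at most $1/\sigma$. For each $m$ there are $c_m,C_m>0$ such that every isotropic log-concave density on $\R^m$ is at most $C_me^{-c_m\norm z}$ everywhere, and at least $c_m$ for $\norm z\le1/9$.
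\end{fact}

\begin{fact}[\cite{CW01}]\label{fact:cw}
There is an absolute constant $C$ such that for every log-concave $\lambda$ and nonzero polynomial $Q$ of degree at most $j$, with norms taken under $\lambda$,
\[
\norm Q_s\le(Cs)^j\norm Q_2\quad(s\ge2),\qquad \lambda(|Q|<t\norm Q_2)\le Cjt^{1/j}\quad(t>0).
\]
\end{fact}

\begin{fact}[\cite{Kla23}]\label{fact:poincare}
There is an absolute constant $C$ such that every log-concave $\lambda$ on $\R^m$ and every polynomial $Q$ satisfy
$\Var_\lambda Q\le C\log(m+2)\,\norm{\Cov\lambda}_{\sf op}\,\E_\lambda\norm{\nabla Q}^2$.
\end{fact}

Call $\nu$ \emph{nearly isotropic} if $\E_\nu(a+\ip{\theta,x})^2$ is within a factor $2$ of $a^2+\norm\theta^2$ for all $a,\theta$. If $\nu$ is also log-concave and $\theta$ is a unit vector, then $X=\ip{\theta,x}$ has density at most $2$, and
\begin{equation}\label{eq:tails}
\Pr[|X|>t]\le e^{1-t/2},\qquad \E|X|^j\le6^jj!.
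\end{equation}
The next two lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Moments detect concentration]\label{lem:atom}
For all $A,D,a>0$ there are $J\in\mathbb N$ and $\tau,\eta\in(0,1)$ with the following property. Suppose that $X'$ has density at most $D$, and that for $1\le j\le J$,
\[
|\E X'^j|\le A^jj!,\qquad |\E X^j-\E X'^j|\le\tau .
\]
Then $\Pr[|X-t|\le\eta]<a$ for every $t\in\R$.
\end{lemma}

\begin{lemma}[Small polyhedra are thin]\label{lem:thin}
For all $m,R,\eta>0$ there is $p_0>0$ with the following property. Let $\nu$ be nearly isotropic and log-concave, and let $P$ be an intersection of at most $m$ halfspaces. If $0<\nu(P)\le p_0$ and $\E_{\nu_P}xx^\top\preceq R^2I$, then some unit vector $u$ has $\Var_{\nu_P}\ip{u,x}\le\eta^2$.
\end{lemma}

\subsection{ReLU networks and polyhedra}

\begin{lemma}\label{lem:networks}
A feedforward ReLU network with $s$ neurons computes a function in $\cF_{s2^s}$.
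\end{lemma}

\begin{proof}
Fixing each neuron to be on or off makes every pre-activation an affine function of $x$. Take the zero sets of the nonconstant functions obtained in this way. By induction in topological order, each neuron has a fixed state on each open cell of this arrangement.
\end{proof}

The following is the only property of $\cF_k$ that we use. Set $\beta\triangleq\sqrt\mu\,2^{-k}/10$.

\begin{lemma}\label{lem:witness}
Let $x\sim\nu$ be log-concave, let $\Var y=\sigma^2>0$, and put $r=(y-\E y)/\sigma$. Suppose that some $f\in\cF_k$ has $\E(y-f(x))^2\le\sigma^2/(1+\mu)$. Then there is an intersection $P$ of at most $k+1$ halfspaces with
\begin{equation}\label{eq:witness}
|\E[r\one_P]|\ge\beta\sqrt{\nu(P)}>0 .
\end{equation}
We call such a polyhedron a \emph{witness}.
\end{lemma}

\begin{proof}
The function $g=(f-\E y)/\sigma$ satisfies $\E(r-g)^2\le1-\mu/2$. Hence $g\ne0$ and $\E[rg]\ge(\mu/2+\norm g_2^2)/2\ge\sqrt{\mu/2}\,\norm g_2$. One of the at most $2^k$ cells, say $P_0$, therefore has
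\[
\E[rg\one_{P_0}]\ge2^{-k}\sqrt{\mu/2}\,\norm g_2>7\beta\norm g_2 .
\]
Let $s^2=\E_{\nu_{P_0}}g^2>0$. As $g$ is affine on $P_0$, Fact~\ref{fact:basic} gives $\nu(P_0\cap\{|g|>t\})\le\nu(P_0)e^{1-t/s}$. Write
\[
g\one_{P_0}=\int_0^\infty\bigl(\one_{P_0\cap\{g>t\}}-\one_{P_0\cap\{g<-t\}}\bigr)\,dt .
\]
If none of these sets were a witness, we would get $\E[rg\one_{P_0}]\le4\sqrt e\,\beta s\sqrt{\nu(P_0)}\le7\beta\norm g_2$, a contradiction.
\end{proof}

\subsection{Appell tensors and cumulants}

Let $\lambda$ be a probability measure with an exponential moment. Its Appell tensors $A_j^\lambda(x)$ and cumulants $\kappa_j^\lambda$ are the symmetric tensors defined by
\[
\frac{e^{\ip{\theta,x}}}{\E_\lambda e^{\ip{\theta,x}}}=\sum_{j\ge0}\frac{A_j^\lambda(x)[\theta]}{j!},\qquad
\log\E_\lambda e^{\ip{\theta,x}}=\sum_{j\ge1}\frac{\kappa_j^\lambda[\theta]}{j!}.
\]
For a symmetric tensor $S$ of order $j$ over a subspace $U$, the polynomial $Q_S=\ip{A_j^\lambda,S}$ depends only on $\Pi_Ux$. It has mean zero if $j\ge1$. Define
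\[
a_j(\lambda,U)\triangleq\max_{\norm S_F\le1}\E_\lambda Q_S^2,\qquad a_0(\lambda,U)=1 .
\]

\begin{lemma}\label{lem:appell}
Write $a_j=a_j(\lambda,U)$, and let $j\ge1$.
\begin{enumerate}
\item[(a)] $\E_\lambda\norm{\nabla Q_S}^2\le j^2a_{j-1}\norm S_F^2$.
\item[(b)] $\norm{\E_\lambda[gA_j^\lambda]|_U}_F\le\sqrt{a_j}\,\norm g_2$ for every $g\in L^2(\lambda)$.
\item[(c)] $\norm{\kappa_j^\lambda|_U(v,\cdot)}_F\le\sqrt{a_1a_{j-1}}$ for $j\ge2$ and unit $v\in U$.
\item[(d)] If $\lambda$ is nearly isotropic and log-concave, then $a_j\le(j!)^2(C\log(\dim U+2))^j$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the first generating function in $x$ gives $\partial_eQ_S=j\ip{A^\lambda_{j-1},S(e,\cdot)}$. Summing squares over an orthonormal basis of $U$ proves (a). Part (b) is Cauchy--Schwarz. Differentiating the second generating function in $\theta$ gives $\kappa_j^\lambda(v,\cdot)=\E_\lambda[\ip{v,x-\E_\lambda x}A_{j-1}^\lambda]$ for $j\ge2$, so (c) follows from (b). Part (d) follows by induction from (a) and Fact~\ref{fact:poincare}, applied to the marginal on $U$.
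\end{proof}

For a real random variable, moments and cumulants control each other as follows.

\begin{fact}\label{fact:convert}
If the $j$-th moment is at most $A^jj!$ in absolute value for all $1\le j\le J$, then the $j$-th cumulant is at most $(2A)^jj!$ in absolute value for all such $j$. The same holds with moments and cumulants exchanged.
\end{fact}

\noindent Indeed, the series $\log(1+w)$ and $e^w-1$ are majorized coefficientwise by $w/(1-w)$, and substituting $w=At/(1-At)$ gives $At/(1-2At)$.

\subsection{The problem in one leaf}\label{sec:local}

In Sections~\ref{sec:large} and \ref{sec:small}, $x\sim\nu$ is nearly isotropic and log-concave. The standardized label $r$ has $\E r=0$, $\E r^2=1$ and $\E r^4\le B$ for a known $B\ge20$. ``Polynomial'' means $(dB)^{O(1)}$. We put
\[
\Lambda\triangleq\log(dB),
\]
and use repeatedly that $\exp((\log\Lambda)^{O(1)})$ is polynomially bounded.

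\begin{definition}
A unit vector $\theta$ is \emph{$(J,c)$-revealing} if $|\E[g\ip{\theta,x}^j]|\ge c$ for some $1\le j\le J$ and some $g\in\{r,\,r^2-1\}$.
\end{definition}

Our algorithms access the data through \emph{queries}. A query specifies $i\in\{0,1,2\}$ and a polynomial-time computable function $\phi$ of polynomial $L^4(\nu)$ norm. It returns $\E[r^i\phi(x)]$ with any prescribed inverse polynomial error. Appendix~\ref{app:queries} implements queries from samples. Every tensor that we compute is a constant-degree polynomial in polynomially bounded moments, so it is available to any inverse polynomial accuracy in Frobenius norm.

Given a tensor $T$ and a constant $\tau>0$, define $\Top(T)$ as follows. Estimate $T$ to Frobenius error $\tau/2$, view the estimate as a matrix with rows indexed by the first mode, and take the span of the left singular vectors with singular value above $\tau/2$. Then
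\begin{equation}\label{eq:top}
\dim\Top(T)\le(1+2\norm T_F/\tau)^2,\qquad \norm{T(v,\cdot)}_F\le\tau\norm v\quad\text{for }v\perp\Top(T).
\end{equation}
If $T$ is symmetric of order $j$ and $U\supseteq\Top(T)$, then replacing one argument at a time gives
\begin{equation}\label{eq:project}
|T[u]-T[\Pi_Uu]|\le j\tau\qquad\text{for }\norm u\le1 .
\end{equation}

\section{First Step: Witnesses of Constant Mass}\label{sec:large}

\begin{proposition}\label{prop:large}
For every constant $p_0>0$ there are constants $J,c>0$ and a polynomial-time algorithm that lists unit vectors, with the following guarantee. If there is a witness of mass at least $p_0$, then some listed vector is $(J,c)$-revealing.
\end{proposition}

\begin{proof}
We first show that a revealing vector exists. The witness $P$ depends only on the projection $z\in\R^m$ of $x$ onto the span of its facet normals, where $m\le k+1$. By Fact~\ref{fact:basic}, the density of $z$ is at most $Ce^{-\norm z/C}$ for a constant $C$.

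Polynomials are dense in $L^2(e^{-\norm z/C}dz)$, as this measure has an exponential moment. The indicators of intersections of $k+1$ halfspaces form a precompact subset, since they depend continuously on parameters in the compact set $(\mathbb S^{m-1}\times[-\infty,\infty])^{k+1}$. So there is a finite family of polynomials, depending only on constants, with a member $q$ such that $\norm{\one_P-q(z)}_2\le\beta\sqrt{p_0}/2$. Then $|\E[rq(z)]|\ge\beta\sqrt{p_0}/2$. Each member of the family is a fixed linear combination of powers of linear forms. Hence some unit vector $u$ has $\max_{j\le J}|\E[r\ip{u,x}^j]|=\Omega(1)$, for a constant $J$.

Let $T_j=\E[rA_j^\nu(x)]$. For every unit $\theta$,
\[
\E[r\ip{\theta,x}^j]=\sum_{i=1}^j\binom jiT_i[\theta]\,\E\ip{\theta,x}^{j-i}.
\]
This is a unitriangular system with bounded entries. So $\max_{j\le J}|\E[r\ip{\theta,x}^j]|$ and $\max_{j\le J}|T_j[\theta]|$ are within constant factors of each other. In particular, $|T_i[u]|\ge c'$ for some $i\le J$ and a constant $c'>0$.

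With $\tau=c'/(4J)$, compute
\[
U=\sum_{j\le J}\Top(T_j),\qquad V=\sum_{j\le J}\Top(T_j|_U)\subseteq U .
\]
By Lemma~\ref{lem:appell}(b,d) on $\R^d$ and \eqref{eq:top}, $\dim U\le\Lambda^{O(1)}$. By the same lemma on $U$, $\dim V\le O(\log\Lambda)^{O(1)}$. Two uses of \eqref{eq:project} give $|T_i[\Pi_Vu]|\ge c'/2$, and normalizing $\Pi_Vu$ can only increase this value.

Lemma~\ref{lem:appell}(b,d) on lines gives $\norm{T_i}_{\sf inj}=O(1)$. By \eqref{eq:polar}, a net of the unit sphere of $V$ with small constant mesh contains a vector $\theta$ with $|T_i[\theta]|\ge c'/4$. This vector is revealing. We output the net, which has polynomial size $e^{O(\dim V)}$.
\end{proof}

\section{Witnesses of Arbitrarily Small Mass}\label{sec:small}

\begin{proposition}\label{prop:small}
There are constants $p_0,J,c>0$ and a randomized polynomial-time algorithm that lists unit vectors, with the following guarantee. If there is a witness of mass at most $p_0$, then some listed vector is $(J,c)$-revealing, except with any prescribed inverse polynomial probability.
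\end{proposition}

Throughout this section, $P$ is a witness with mass $p\le p_0$. Define the probability measure
\[
\pi(S)\triangleq\E[r^2\one\{x\in S\}].
\]
Its density with respect to $\nu$ has $L^2(\nu)$ norm at most $\sqrt B$. We look for a direction in which a moment of $\pi$ differs from that of $\nu$. For a weight $\omega:\R^d\to[0,1]$, let $\pi_\omega$ be the probability measure proportional to $\omega\,d\pi$. Every weight that we use has $\E_\pi\omega\ge3\alpha/4$, where
\[
\alpha\triangleq\beta^4/16 .
\]

\subsection{Inliers and parameters}

\begin{lemma}\label{lem:inliers}
There is a probability measure $\iota$ with $\alpha\iota\le\pi$ and $\alpha\iota\le\nu_P$.
\end{lemma}

\begin{proof}
Replacing $r$ by $-r$ does not change $\pi$, so assume $\E[r\mid x\in P]\ge\beta/\sqrt p$. Also $\E[r^2\mid x\in P]\le1/p$. By the Paley--Zygmund argument, the event $I=\{x\in P,\ r\ge\beta/(2\sqrt p)\}$ has probability at least $\beta^2p/4$. Let $\iota$ be the law of $x$ given $I$. Then $\iota\le(4/\beta^2)\nu_P$ and $\pi\ge(\beta^2/4p)\Pr[I]\,\iota\ge\alpha\iota$.
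\end{proof}

We fix constants in the following order.
\begin{enumerate}
\item Let $(J_0,\tau_0,\eta_0)$ come from Lemma~\ref{lem:atom} with parameters $(6,\,2,\,\alpha/2)$.
\item Put $A=56/\alpha$ and $\xi=\eta_0\sqrt\alpha/7$.
\item Let $(J_1,\tau_1,\eta_1)$ come from Lemma~\ref{lem:atom} with parameters $(10A,\,16/(\eta_0\xi),\,\alpha/2)$.
\item Let $J\ge\max(J_0,J_1,4)$ be even, and put $\eta=\sqrt\alpha\,\min(\eta_0/3,\,\eta_1/2)$.
\item Let $\tau\le\xi/12$ be sufficiently small in terms of all of the above.
\end{enumerate}
The constant $p_0$ is chosen in Section~\ref{sec:case1}. In this section ``revealing'' means $(J,\tau_0)$-revealing, and the constant in $O(\tau)$ never depends on $\tau$.

\begin{lemma}\label{lem:criteria}
A unit vector $\theta$ is revealing in each of the following cases.
\begin{enumerate}
\item[(a)] $\pi(|\ip{\theta,x}-t|\le\eta_0)\ge\alpha/2$ for some $t$.
\item[(b)] $|\kappa_j^{\pi_\omega}[\theta]|>A^jj!$ for some $j\le J$ and some weight with $\E_\pi\omega\ge3\alpha/4$.
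\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\theta$ is not revealing, and put $X=\ip{\theta,x}$. The first $J$ moments of $X$ under $\pi$ and under $\nu$ agree to within $\tau_0$. Lemma~\ref{lem:atom} and \eqref{eq:tails} then exclude (a).

We also get $\E_\pi X^j\le7^jj!$ for even $j\le J$. H\"older's inequality gives $\E_\pi|X|^j\le14^jj!$ for all $j\le J$. So $|\E_{\pi_\omega}X^j|\le(28/\alpha)^jj!$, and Fact~\ref{fact:convert} excludes (b).
\end{proof}

\begin{lemma}\label{lem:dominate}
If $\E_\iota\omega\ge3/4$, then $\E_{\nu_P}Q^2\le O(1)\,\E_{\pi_\omega}Q^2$ for every polynomial $Q$ of degree at most $J$.
\end{lemma}

\begin{proof}
Normalize so that $\E_{\nu_P}Q^2=1$. By Fact~\ref{fact:cw} and $\alpha\iota\le\nu_P$, we have $\iota(|Q|\ge c)\ge3/4$ for a constant $c>0$. Thus $\E_{\pi_\omega}Q^2\ge\alpha\E_\iota[\omega Q^2]\ge\alpha c^2/2$.
\end{proof}

\subsection{Case 1: large second moment}\label{sec:case1}

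Suppose $\norm{\E_\pi xx^\top}_{\sf op}>5$. The top eigenvector $\theta$ of an estimate of this matrix has $\E_\pi\ip{\theta,x}^2\ge4$, whereas $\E_\nu\ip{\theta,x}^2\le2$. So $\theta$ is revealing.

From now on we are in Case 2, where
\begin{equation}\label{eq:second}
\E_\pi xx^\top\preceq5I,\qquad\text{and hence}\qquad \E_\iota xx^\top\preceq(5/\alpha)I,\quad \E_{\pi_\omega}xx^\top\preceq(7/\alpha)I .
\end{equation}
Lemma~\ref{lem:dominate} with $\omega\equiv1$ gives $\E_{\nu_P}xx^\top\preceq R^2I$ for a constant $R$. Take $p_0$ from Lemma~\ref{lem:thin} with parameters $(k+1,R,\eta)$. We obtain a unit vector $u$ and a number $t_0$ with
\begin{equation}\label{eq:thin}
\E_\iota(\ip{u,x}-t_0)^2\le\eta^2/\alpha\le\min(\eta_0^2/8,\ \eta_1^2/4).
\end{equation}

\begin{lemma}\label{lem:near}
Every unit vector $\theta$ with $\norm{\theta-u}\le\xi$ is revealing.
\end{lemma}

\begin{proof}
By \eqref{eq:second} and \eqref{eq:thin}, $\E_\iota(\ip{\theta,x}-t_0)^2\le\eta_0^2/4+10\xi^2/\alpha\le\eta_0^2/2$. Apply Markov's inequality and Lemma~\ref{lem:criteria}(a).
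\end{proof}

\subsection{Reducing the dimension}

We find a small subspace outside of which $\pi_\omega$ behaves like an independent sample from $\nu$.

\begin{lemma}\label{lem:reduce}
There is $n=\Lambda^{O(1)}$, $n\ge3$, such that the following holds. Given a polynomial-time computable weight with $\E_\pi\omega\ge3\alpha/4$, we can compute in polynomial time a subspace $U(\omega)$ of dimension at most $n$. Every unit vector $u$ has an orthogonal decomposition $u=\uin+\umid+\uout$ with $\uin\in U(\omega)$, $\norm{\umid}\le\tau$ and
\begin{equation}\label{eq:decouple}
\kappa_j^{\pi_\omega}[u]=\kappa_j^{\pi_\omega}[\uin]+\kappa_j^\nu[\uout]+O(\tau),\qquad1\le j\le J .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=d\pi_\omega/d\nu$, so that $\norm h_1=1$ and $\norm h_2=O(\sqrt B)$ under $\nu$. For $Q$ of degree at most $J$, H\"older's inequality and Fact~\ref{fact:cw} give
\[
\E_{\pi_\omega}|Q|\le\norm h_{\Lambda/(\Lambda-1)}\norm Q_\Lambda\le\norm h_2^{2/\Lambda}\norm Q_\Lambda\le\Lambda^{O(1)}\norm Q_2 .
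\]
By Lemma~\ref{lem:appell}(d), the tensors $T_j=\E_{\pi_\omega}A_j^\nu$ have Frobenius norm $\Lambda^{O(1)}$ for $j\le J$. The differences $\Delta_j=\kappa_j^{\pi_\omega}-\kappa_j^\nu$ satisfy
\[
\sum_{j\ge1}\Delta_j[\theta]/j!=\log\sum_{j\ge0}T_j[\theta]/j!.
\]
So $\Delta_j$ is a fixed linear combination of symmetrized tensor products of $T_1,\dots,T_j$, and $\norm{\Delta_j}_F\le\Lambda^{O(1)}$.

Let $U_0=\sum_{j\le J}\Top(\Delta_j)$. Given $U_i$, let $N_{i,j}$ be the tensor $\kappa_j^\nu$ with only its second mode restricted to $U_i$, and set
\[
U_{i+1}=U_i+\sum_{j=2}^J\Top(N_{i,j}).
\]
Lemma~\ref{lem:appell}(c,d) gives $\norm{N_{i,j}}_F^2\le\Lambda^{O(1)}\dim U_i$. Define $U(\omega)=U_\ell$ for $\ell=\lceil\tau^{-2}\rceil$. Since $\ell$ is constant, \eqref{eq:top} bounds its dimension by $\Lambda^{O(1)}$.

For some $i<\ell$, the vector $\umid=\Pi_{U_{i+1}}u-\Pi_{U_i}u$ has norm at most $\tau$. Put $\uin=\Pi_{U_i}u$ and $\uout=u-\Pi_{U_{i+1}}u$. By \eqref{eq:tails} and Fact~\ref{fact:convert}, $\norm{\kappa_j^\nu}_{\sf inj}\le12^jj!$. Therefore
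\[
\kappa_j^\nu[u]=\kappa_j^\nu[\uin+\uout]+O(\tau)=\kappa_j^\nu[\uin]+\kappa_j^\nu[\uout]+O(\tau).
\]
The first step is \eqref{eq:polar}. In the second, every mixed term is at most $\tau$ in absolute value, because $\uout\perp\Top(N_{i,j})$. Finally $\Delta_j[u]=\Delta_j[\uin]+O(\tau)$ by \eqref{eq:project}. Adding the two estimates proves \eqref{eq:decouple}.
\end{proof}

\subsection{Filtering}

Next we choose $\omega$ so that, on its own subspace $U(\omega)$, the measure $\pi_\omega$ satisfies bounds like those of Lemma~\ref{lem:appell}(d).

\begin{lemma}\label{lem:filter}
A randomized polynomial-time procedure outputs, with probability at least $2^{-8/\alpha}$, a weight $\omega$ and the subspace $U=U(\omega)$ such that
\[
\E_\iota\omega\ge3/4,\qquad a_j(\pi_\omega,U)\le O(\log n)^j\quad\text{for }1\le j\le J .
\]
\end{lemma}

\begin{proof}
We start with $\omega\equiv1$ and decrease it while maintaining
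\begin{equation}\label{eq:invariant}
\E_\iota(1-\omega)\le\tfrac14\,\E_\pi(1-\omega).
\end{equation}
This invariant implies $\E_\iota\omega\ge3/4$ and $\E_\pi\omega\ge3\alpha/4$. Each round begins by computing $U=U(\omega)$ afresh.

\emph{Finding a polynomial.} Let $Q$ be a polynomial of degree at most $J$ in $\Pi_Ux$. Apply Fact~\ref{fact:poincare} to the marginal of $\nu_P$ on $U$, and Lemma~\ref{lem:dominate} to each partial derivative. This gives
\begin{equation}\label{eq:inlierpoincare}
\Var_\iota Q\le\alpha^{-1}\Var_{\nu_P}Q\le K_0\,\E_{\pi_\omega}\norm{\nabla Q}^2,\qquad 1\le K_0=O(\log n).
\end{equation}
Set $\Gamma_0=1$ and $\Gamma_j=CK_0j^2\Gamma_{j-1}$ for a large constant $C$. Each $a_j(\pi_\omega,U)$ is the top eigenvalue of a quadratic form, which we estimate to operator norm $1$. If the estimate of $a_j$ is at most $\Gamma_j-1$ for all $1\le j\le J$, we stop, and the conclusion holds.

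Otherwise take the least $j$ for which this fails. Then $a_{j-1}\le\Gamma_{j-1}$, and we know a unit tensor $S$ with $\Var_{\pi_\omega}Q_S\ge\Gamma_j-2$. On the other hand, \eqref{eq:inlierpoincare} and Lemma~\ref{lem:appell}(a) give $\Var_\iota Q_S\le\Gamma_j/C$. Estimate the coefficients of $Q_S$ so that the error is at most $1$ in both $L^2(\pi_\omega)$ and $L^2(\iota)$, and divide by $2\sqrt{\Gamma_j/C}$. For large $C$, the resulting polynomial $Q$ satisfies
\begin{equation}\label{eq:gap}
\Var_\iota Q\le1,\qquad \Var_{\pi_\omega}Q\ge2(W+3)^2+14/\alpha,\qquad\text{where }W=6/\sqrt\alpha .
\end{equation}
Its coefficients are polynomially bounded, and hence so are its moments of any constant order under $\pi$.

\emph{Locating the inliers.} Write $\pi'=\omega\,d\pi$ for the unnormalized measure, and let $m=\E_\iota Q$. Chebyshev's inequality gives $\iota(|Q-m|\le2)\ge3/4$, so $\pi'(|Q-m|\le2)\ge\alpha/2$.

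Scan a polynomial range of integers, estimating masses to within $\alpha/8$. Let $a$ be the least integer for which the estimate of $\pi'(Q\le a)$ is at least $\alpha/4$. Let $b$ be the greatest for which the estimate of $\pi'(Q\ge b)$ is at least $\alpha/4$. Both of these sets have $\pi'$-mass at least $\alpha/8$. The sets $\{Q\le a-1\}$ and $\{Q\ge b+1\}$ have $\pi'$-mass below $\alpha/2$. It follows that $m\in[a-3,b+3]$.

\emph{If $b-a\ge2W$,} choose one of $\{Q\le a\}$ and $\{Q\ge b\}$ at random and set $\omega$ to zero there. With probability at least $1/2$, we have $|Q-m|\ge W$ on the chosen set. In that event $\E_\iota\omega$ drops by at most $\alpha/36$, while $\E_\pi\omega$ drops by at least $\alpha/8$, so \eqref{eq:invariant} is preserved. There are at most $8/\alpha$ rounds of this type.

\emph{If $b-a<2W$,} let $\psi(x)$ be the squared distance from $Q(x)$ to $[a-3,b+3]$. Then $\E_\iota\psi\le1$. Comparing $Q$ with the midpoint of the interval gives $\Var_{\pi_\omega}Q\le2(W+3)^2+2\E_{\pi_\omega}\psi$. So \eqref{eq:gap} implies $\int\psi\,d\pi'\ge5$. As $\E_\pi\psi^2$ is polynomially bounded, there is a fixed polynomial quantity $M$ with $\int\min(\psi,M)\,d\pi'\ge4$.

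Multiply $\omega$ by $1-\min(\psi,M)/M$. Then $\E_\iota\omega$ drops by at most $1/M$ and $\E_\pi\omega$ drops by at least $4/M$, so \eqref{eq:invariant} is preserved. There are at most $M/4$ rounds of this type. In particular, $\omega$ remains computable in polynomial time.
\end{proof}

Condition on the success of Lemma~\ref{lem:filter}, and write $\kappa_j\triangleq\kappa_j^{\pi_\omega}|_U$. By Lemma~\ref{lem:appell}(c), there is $K=O(\log\Lambda)^{O(1)}$, $K\ge1$, such that
\begin{equation}\label{eq:slices}
\norm{\kappa_j(v,\cdot)}_F\le K\qquad\text{for all unit }v\in U\text{ and }2\le j\le J .
\end{equation}

\subsection{Random contractions}

\begin{lemma}\label{lem:guess}
For $3\le j\le J$ there is a randomized polynomial-time procedure $\Guess_j$ that returns a subspace $E\subseteq U$ of dimension $O(K^2)$, with the following property. Fix any $b_2,\dots,b_j$ in the unit ball of $U$. With probability $\exp(-O(K^2\log n))$, the vector $\kappa_j(\cdot,b_2,\dots,b_j)$ is within distance $\tau$ of $E$.
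\end{lemma}

\begin{proof}
Let $T$ be a symmetric estimate of $\kappa_j$ with Frobenius error $\tau/8$. For $X\in U^{\otimes(j-2)}$, let $\mathcal M(X)$ be the matrix obtained by contracting the last $j-2$ modes of $T$ with $X$.

Let $G$ be a standard Gaussian element of $U^{\otimes(j-2)}$. Then $\mathcal M(G)=\sum_ig_iM_i$, where the $g_i$ are independent standard Gaussians and the $M_i$ are symmetric. For unit $v$, \eqref{eq:slices} gives $v^\top(\sum_iM_i^2)v=\norm{T(v,\cdot)}_F^2\le4K^2$. The Gaussian series inequality \cite[Theorem 4.1.1]{Tro15} states that
\[
\E\Bigl\lVert\sum_ig_iM_i\Bigr\rVert_{\sf op}\le\sqrt{2\log(2n)}\,\Bigl\lVert\sum_iM_i^2\Bigr\rVert_{\sf op}^{1/2}.
\]
Put $s=\tau/(32K\sqrt{2\log(2n)})$. By Markov's inequality, $sG$ lies in the symmetric set $\mathcal B=\{X:\norm{\mathcal M(X)}_{\sf op}\le\tau/8\}$ with probability at least $1/2$. For $S=b_3\otimes\dots\otimes b_j$, shifting the Gaussian density and using this symmetry gives
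\[
\Pr[sG\in S+\mathcal B]=e^{-\norm S_F^2/2s^2}\,\E\bigl[\cosh(\ip{G,S}/s)\,\one\{sG\in\mathcal B\}\bigr]\ge\tfrac12e^{-1/2s^2}.
\]
On this event, $\mathcal M(sG)$ is within $\tau/4$ of $N=\kappa_j(\cdot,\cdot,b_3,\dots,b_j)$ in operator norm.

Let $E$ be the span of the eigenvectors of $\mathcal M(sG)$ whose eigenvalues exceed $\tau/2$ in absolute value. Return $E$ if $\dim E\le16K^2/\tau^2$, and return $\{0\}$ otherwise. On the event above, the dimension bound holds by Weyl's inequality, because $\norm N_F\le K$. Moreover $\norm{\Pi_{E^\perp}Nb_2}\le\tau/2+\tau/4$.
\end{proof}

Let $\Sigma:U\to U$ be an estimate of the covariance matrix $\kappa_2$ with error at most $\tau$. Put $D=2(eA)^JJ!+1$ and $L=\lceil D^2/\tau^2\rceil+1$. Using independent calls, compute
\[
V_0=\{0\},\qquad V_{i+1}=V_i+\Sigma V_i+\sum_{j=3}^J\Guess_j,\qquad V\triangleq V_L .
\]
Since $L$ is constant, $\dim V=O(K^2)$. Let $\mathcal N$ be a $\tau$-net of the unit sphere of $V$, of polynomial size $e^{O(K^2)}$.

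\subsection{Case 2a: a small variance or a large cumulant}

\begin{lemma}\label{lem:2a}
If $\Cov\pi_\omega$ has an eigenvalue below $\eta_0^2/4$, then the bottom eigenvector of an estimate of $\Cov\pi_\omega$ is revealing. If $\norm{\kappa_j}_{\sf inj}>2A^jj!$ for some $j\le J$, then $\mathcal N$ contains a revealing vector with probability $\exp(-O(K^2\log n))$.
\end{lemma}

\begin{proof}
In the first case, the eigenvector $\theta$ has $\Var_{\pi_\omega}\ip{\theta,x}\le\eta_0^2/3$. So the slab of half-width $\eta_0$ about the mean has $\pi_\omega$-mass at least $2/3$, and hence $\pi$-mass at least $\alpha/2$. Apply Lemma~\ref{lem:criteria}(a).

In the second case $j\ge3$, by \eqref{eq:second}. Let the unit vector $w\in U$ maximize $|\kappa_j[w]|$. Lagrange's condition gives $\kappa_j(\cdot,w,\dots,w)=\pm\norm{\kappa_j}_{\sf inj}\,w$. By Lemma~\ref{lem:guess}, with the stated probability $w$ is within $\tau$ of $V$, and so within $3\tau$ of some $\theta\in\mathcal N$. For small $\tau$, \eqref{eq:polar} gives $|\kappa_j[\theta]|\ge\norm{\kappa_j}_{\sf inj}/2>A^jj!$. Apply Lemma~\ref{lem:criteria}(b).
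\end{proof}

\subsection{Case 2b: bounded cumulants}

\begin{lemma}\label{lem:2b}
Suppose $\Cov\pi_\omega\succeq(\eta_0^2/4)I$ and $\norm{\kappa_j}_{\sf inj}\le2A^jj!$ for all $j\le J$. Then with probability $\exp(-O(K^2\log n))$, the net $\mathcal N$ contains a vector within $\xi$ of the vector $u$ in \eqref{eq:thin}.
\end{lemma}

\begin{proof}
Decompose $u$ as in Lemma~\ref{lem:reduce}. For a given $V_i$, put $a=\Pi_{V_i}\uin$ and $v=\uin-a$. Call $V_i$ \emph{settled} if
\[
|\kappa_2(v,a)|\le2\tau\quad\text{and}\quad|\kappa_j(v,b_2,\dots,b_j)|\le2\tau\quad\text{for all }3\le j\le J,\ b_2,\dots,b_j\in\{a,v\}.
\]

\emph{Reaching a settled subspace.} If $V_i$ is not settled, then $|\ip{v,z}|>2\tau$ for a vector $z$ of the form $\kappa_2(\cdot,a)$ or $\kappa_j(\cdot,b_2,\dots,b_j)$ with $j\ge3$. By \eqref{eq:polar}, $\norm z\le D-1$. We claim that $V_{i+1}$ contains a vector $z'$ within $\tau$ of $z$, with conditional probability $\exp(-O(K^2\log n))$. For the first form take $z'=\Sigma a$, and for the second use Lemma~\ref{lem:guess}. Then $|\ip{v,z'}|\ge\tau$ and $\norm{z'}\le D$, so
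\[
\norm{\Pi_{V_{i+1}}\uin}^2=\norm a^2+\norm{\Pi_{V_{i+1}}v}^2\ge\norm{\Pi_{V_i}\uin}^2+\tau^2/D^2 .
\]
Such an increase cannot occur $L$ times. So with the probability stated in the lemma, some $V_i\subseteq V$ is settled. Fix it, together with its vectors $a$ and $v$.

\emph{The remainder is small.} Expand $\kappa_j[a+v]$ and use \eqref{eq:decouple}. For all $j\le J$,
\begin{equation}\label{eq:sum}
\kappa_j^{\pi_\omega}[u]=\kappa_j[a]+\one\{j\le2\}\,\kappa_j[v]+\kappa_j^\nu[\uout]+O(\tau).
\end{equation}
Let $X$ have the law of $\ip{u,x}$ under $\pi_\omega$. Let $X'=X_a+Z+Y$ be a sum of three independent variables, where
\begin{itemize}
\item $X_a$ has the law of $\ip{a,x}$ under $\pi_\omega$,
\item $Z$ is Gaussian with mean $\kappa_1[v]$ and variance $\kappa_2[v]\ge\eta_0^2\norm v^2/4$,
\item $Y$ has the law of $\ip{\uout,x}$ under $\nu$, which is log-concave with variance at least $\norm{\uout}^2/2$.
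\end{itemize}
The main term in \eqref{eq:sum} is the $j$-th cumulant of $X'$, and it is at most $5A^jj!$ in absolute value. By Fact~\ref{fact:convert}, $|\E X'^j|\le(10A)^jj!$. Moments are fixed polynomials in cumulants, so $|\E X^j-\E X'^j|=O(\tau)\le\tau_1$ for all $j\le J$.

By \eqref{eq:thin}, $\iota(|\ip{u,x}-t_0|\le\eta_1)\ge3/4$. Together with $\E_\iota\omega\ge3/4$, this gives $\Pr[|X-t_0|\le\eta_1]\ge\alpha/2$.

Suppose $\norm v\ge\xi/8$ or $\norm{\uout}\ge\xi/8$. Then $Z$ or $Y$ has density at most $16/(\eta_0\xi)$, and so does $X'$. This contradicts Lemma~\ref{lem:atom}. Therefore
\[
\norm{u-a}\le\norm v+\norm{\uout}+\norm{\umid}\le\xi/4+\tau\le\xi/3 .
\]
Normalizing $a\in V$ and rounding to $\mathcal N$ gives a vector within $\xi$ of $u$.
\end{proof}

\subsection{Combining the cases}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
One trial lists the eigenvector of Case 1, runs the filter, and lists the eigenvector of Lemma~\ref{lem:2a} and the net $\mathcal N$. A trial is aborted if a step is undefined or exceeds the time or dimension bounds above.

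In Case 1 the list contains a revealing vector. In Case 2 it does so with probability $2^{-8/\alpha}\exp(-O(K^2\log n))$, by Lemmas~\ref{lem:filter}, \ref{lem:2a}, \ref{lem:2b} and \ref{lem:near}. Since $K^2\log n=O(\log\Lambda)^{O(1)}$, this probability is at least inverse polynomial. We output the union of the lists from polynomially many trials.
\end{proof}

\section{Terminating after Polynomially Many Splits}\label{sec:tree}

Take $p_0$ from Proposition~\ref{prop:small} and use it in Proposition~\ref{prop:large}. Let $J$ be the larger of the two degrees, and let $c\le1$ be at most both thresholds. Whenever a witness exists, the combined list contains a $(J,c)$-revealing vector with high probability.

\subsection{From directions to splits}

We stay in the setting of Section~\ref{sec:local}. Define
\[
c_1=\frac{c}{10\cdot16^JJ!},\qquad \rho=\frac{c_1^2}{24},\qquad p_{\min}=\frac12\Bigl(\frac{4c_1}{\sqrt B}\Bigr)^{8/3},\qquad\gamma=\frac{c_1^2\,p_{\min}^{1/4}}{4}.
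\]
It is important that $\rho$ does not depend on $B$. Call a halfspace $H$ \emph{useful} if
\[
\nu(H)\ge p_{\min}\qquad\text{and}\qquad|\E[g\one_H]|\ge c_1\,\nu(H)^{1/8}\quad\text{for some }g\in\{r,\,r^2-1\}.
\]

\begin{lemma}\label{lem:useful}
There is a polynomial-time procedure that, given a unit vector $\theta$, returns either a useful halfspace or nothing. It returns a halfspace whenever $\theta$ is $(J,c)$-revealing.
\end{lemma}

\begin{proof}
Let $H_t^\pm=\{\pm\ip{\theta,x}>t\}$. Then
\[
\E[g\ip{\theta,x}^j]=\int_0^\infty jt^{j-1}\bigl(\E[g\one_{H_t^+}]+(-1)^j\E[g\one_{H_t^-}]\bigr)\,dt .
\]
If every such halfspace had $|\E[g\one_H]|\le4c_1\nu(H)^{1/8}$, then \eqref{eq:tails} would bound the integral by $8c_1e^{1/8}16^jj!<c$. So for revealing $\theta$, some $H=H_t^\pm$ and some $g$ violate this inequality. Since $|\E[g\one_H]|\le\sqrt{B\nu(H)}$, we get $\nu(H)\ge2p_{\min}$, and thus $t=O(\log B)$.

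Moving $t$ by $\delta$ changes $\nu(H)$ by at most $2\delta$, and changes $\E[g\one_H]$ by at most $\sqrt{2B\delta}$. So a grid of polynomially many thresholds contains one with $\nu(H)\ge1.5\,p_{\min}$ and $|\E[g\one_H]|\ge3c_1\nu(H)^{1/8}$. Queries distinguish such a halfspace from every halfspace that is not useful.
\end{proof}

\begin{lemma}\label{lem:drop}
Splitting a leaf $C$ along a useful halfspace multiplies its contribution to $\Phi=\sum_Cm_C^{1-\rho}\sigma_C$ by at most $1-\gamma$.
\end{lemma}

\begin{proof}
Put $p_+=p=\nu(H)$, $p_-=1-p$ and $b=|\E[g\one_H]|$. Let $s_+=p_+\Var(r\mid H)$ and $s_-=p_-\Var(r\mid H^c)$. Since $s_\pm\le1$, the factor in question is
\[
\sum_\pm p_\pm^{1/2-\rho}\sqrt{s_\pm}\le\sum_\pm\sqrt{p_\pm s_\pm}+\sum_\pm\bigl(p_\pm^{1/2-\rho}-p_\pm^{1/2}\bigr).
\]

The first sum is at most $\sqrt{1-b^2}$. If $g=r$, this follows from $s_++s_-\le1-b^2$ and Cauchy--Schwarz. If $g=r^2-1$, put $q=\E[r^2\one_H]$, so that $s_+\le q$, $s_-\le1-q$ and $|q-p|=b$. Now use the standard bound on Hellinger affinity, $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}$.

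For $t\in(0,1]$ we have $t^{1/2-\rho}-t^{1/2}\le\rho\,t^{3/8}\log(1/t)\le3\rho\min(t^{1/4},1-t)$. So the second sum is at most $6\rho p^{1/4}\le b^2/4$. The factor is therefore at most $1-b^2/4\le1-\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $x$ has full-dimensional support, since $d+1$ samples determine its affine hull almost surely. Suppose for now that $\E\zeta^2$ is known to inverse polynomial accuracy, so that Appendix~\ref{app:queries} answers all queries.

Run Algorithm~\ref{alg:main} with
\[
m_0=\tfrac12(\eps/4)^{3/(2\rho)},
\]
estimating $m_C$ to within $m_0/2$ and $\sigma_C^2$ to within $\eps/8$. A leaf that passes both tests has $m_C\ge m_0/2$ and $\sigma_C^2\ge\eps/8$. In such a leaf,
\[
\E[r^4\mid C]\le16\,\E[y^4\mid C]/\sigma_C^4\le B\triangleq2^{11}/(m_0\eps^2).
\]
After whitening we are in the setting of Section~\ref{sec:local}, with $B=(1/\eps)^{O(1)}$.

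\paragraph{Running time.}
Initially $\Phi\le1$. By Lemma~\ref{lem:drop}, each split decreases $\Phi$ by at least $\gamma(m_0/2)\sqrt{\eps/8}$. So the tree has $M=(1/\eps)^{O(1)}$ leaves, and the total time is $(d/\eps)^{O(1)}$. By a union bound, all estimates and all calls to Proposition~\ref{prop:small} succeed with probability at least $0.95$.

\paragraph{Error.}
Fix $f\in\cF_k$. If each leaf predicts its exact mean label, the error is $\sum_Cm_C\sigma_C^2$. We group the leaves by the reason they were retired.
\begin{enumerate}
\item \emph{Small mass.} Here $m_C\le2m_0$, so these leaves have $\sum m_C\sigma_C\le(2m_0)^\rho\,\Phi\le(2m_0)^\rho$. Also $\sum m_C\sigma_C^4\le\E y^4\le1$. H\"older's inequality gives $\sum m_C\sigma_C^2\le(2m_0)^{2\rho/3}=\eps/4$.
\item \emph{Small variance.} Here $\sigma_C^2\le3\eps/8$.
\item \emph{No useful halfspace found.} By Propositions~\ref{prop:large} and \ref{prop:small} and Lemma~\ref{lem:useful}, the leaf has no witness. Lemma~\ref{lem:witness} then gives $\sigma_C^2\le(1+\mu)\,\E[(y-f(x))^2\mid C]$.
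\end{enumerate}
Summing and taking the infimum over $f$ bounds the error by $(1+\mu)\opt+5\eps/8$.

It remains to estimate the means. Estimate each leaf mass to within $\eps^2/(800M)$, and predict $0$ where the estimate is below $\eps^2/(400M)$. These leaves have total mass at most $\eps^2/200$, so by Cauchy--Schwarz they add error at most $\eps/14$. In every other leaf, estimate the mean to within $\sqrt{\eps/8}$. The final error is at most $(1+\mu)\opt+7\eps/8$, and all predictions are polynomially bounded.

\paragraph{Validation.}
To remove the assumption on $\E\zeta^2$, run the algorithm for each value in a sufficiently fine inverse polynomial grid of $[0,1]$. Discard any run that meets an undefined step or violates the bounds above on time or on predictions. For each remaining tree $h$,
\[
\E(y-h(x))^2=\E y^2-2\E[(y+\zeta)h(x)]+\E h(x)^2 .
\]
The first term is common to all trees. The sum of the other two can be estimated to within $\eps/16$ from polynomially many fresh samples, for all trees at once, with probability at least $0.95$. We return the tree with the smallest estimate. \qed

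\section{Conclusion and Future Directions}

Networks with a constant number of ReLUs can be learned to within any fixed factor $1+\mu$ of the optimal square loss in polynomial time, under every log-concave input distribution. The algorithm does not recover neurons, and its progress measure does not refer to them. As a result, depth, biases and cancellation between neurons need no separate treatment.

The main quantitative question is the best exponent $C(k,\mu)$. It would also be useful to output a network of the same size as the competitor. Finally, our proof uses the polyhedral structure of ReLU networks to make the inliers comparable to a log-concave measure. We do not know whether the theorem extends to smooth activations such as the sigmoid, whose networks have curved level sets.

\appendix

\section{Deferred Preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:atom}}

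Suppose the lemma fails. Then for each $i\ge2$ there is a counterexample $(X_i,X_i',t_i)$ with $J=i$ and $\tau=\eta=1/i$. The second moments of $X_i$ and $X_i'$ are uniformly bounded. So their laws are tight, and the numbers $t_i$ are bounded. Pass to a subsequence along which $X_i\to X$ and $X_i'\to X'$ in distribution and $t_i\to t$.

Each fixed moment stays bounded as $i\to\infty$. By uniform integrability, all moments converge. Thus $\E X^j=\E X'^j$ and $|\E X'^j|\le A^jj!$ for every $j$. The moment generating functions are then finite and equal near zero, so $X$ and $X'$ have the same law. By the portmanteau theorem, $X'$ has density at most $D$, whereas $\Pr[X=t]\ge a$. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}

Here constants depend only on $m,R,\eta$, and we may assume $\eta\le1$. Project onto the span of the facet normals of $P$, so that the dimension is at most $m$. Let $\varphi$ be the density of $\nu$, let $p=\nu(P)$, and let $z_0$ and $z_P$ be the means of $\nu$ and $\nu_P$. Then $\norm{z_0-z_P}\le R+2$.

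Suppose $\Cov\nu_P\succeq\eta^2I$. Fact~\ref{fact:basic} shows that the density $\varphi\one_P/p$ lies between two positive constants $c$ and $C$ on the ball of radius $\eta/9$ about $z_P$. After decreasing $c$, it also gives $\varphi(z_0)\ge c$. For $t=\eta/(9(R+2))$, the point $z=(1-t)z_P+tz_0$ lies in that ball. By log-concavity,
\[
Cp\ge\varphi(z)\ge\varphi(z_P)^{1-t}\varphi(z_0)^t\ge c\,p^{1-t}.
\]
Hence $p\ge(c/C)^{1/t}$, and any smaller $p_0$ works. \qed

\section{Answering Queries from Samples}\label{app:queries}

Every estimate below uses fresh samples. By Chebyshev's inequality, polynomially many samples make its failure probability any prescribed inverse polynomial.

\paragraph{Whitening.}
A leaf $C$ of mass at least $m_0/2$ can be sampled by rejection. Take an orthonormal basis of the affine functions under the law of $x$ given $C$. Its elements have bounded fourth moments by Fact~\ref{fact:basic}. So with polynomially many samples, their empirical Gram matrix is within $1/2$ of the identity in operator norm. The affine map that makes the sample isotropic then makes the conditional law nearly isotropic. Halfspaces and the class $\cF_k$ are unaffected by this change of coordinates.

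\paragraph{Queries.}
Write $y'=y+\zeta$. For bounded $\phi$, independence gives
\[
\E[y\,\phi(x)]=\E[y'\phi(x)],\qquad \E[y^2\phi(x)]=\E[(y'^2-\E\zeta^2)\,\phi(x)].
\]
If $|\phi|\le N$, then the variables on the right have variance $O(N^2)$. An error $\delta$ in the value of $\E\zeta^2$ introduces a bias of at most $\delta N$.

For unbounded $\phi$, replace $\phi$ by $\phi\one\{|\phi|\le N\}$. For $i\le2$, this changes $\E[y^i\phi]$ by at most
\[
\norm{y^i}_2\,\norm{\phi\one\{|\phi|>N\}}_2\le\norm\phi_4^2/N .
\]
So if $\norm\phi_4$ is polynomially bounded, we can estimate $\E[y^i\phi]$ to any inverse polynomial accuracy.

Applying this to $\phi\one_C$ and dividing by $m_C$ gives $\E[y^i\phi\mid C]$ for every leaf of at least inverse polynomial mass. In particular, it gives the mean and variance of $y$ in the leaf. When $\sigma_C^2\ge\eps/8$, the quantity $\E[r^i\phi\mid C]$ is a function of these averages with polynomially bounded derivatives. It can therefore be estimated to any inverse polynomial accuracy as well.

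\end{document}
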